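\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\def\cA{\mathcal A}\def\cE{\mathcal E}\def\cF{\mathcal F}\def\cH{\mathcal H}
\def\cL{\mathcal L}\def\cM{\mathcal M}\def\cN{\mathcal N}\def\cT{\mathcal T}
\def\cV{\mathcal V}\def\cX{\mathcal X}\def\cY{\mathcal Y}\def\cZ{\mathcal Z}
\def\bD{\mathbb D}\def\bE{\mathbb E}\def\bP{\mathbb P}\def\bS{\mathbb S}
\def\one{\mathbf 1}\def\KL{\mathrm{KL}}\def\Reg{\mathrm{Reg}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Many Demonstrations Replace Bellman Completeness?\\ Minimax Rates for $Q^*$ Estimation}
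\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expert demonstrations have been proposed as a substitute for Bellman completeness in offline reinforcement learning. This paper determines how far the substitution goes. We observe $n$ behavior transitions and $m\ge n$ reward-free state-action pairs from a $\zeta$-suboptimal expert. The function $Q^*$ is $\beta$-H\"older on a $d$-dimensional state space, and the expert-to-behavior density ratio is $\alpha$-H\"older and may vanish. The sampling density is regular on an unknown part of the space, and the dynamics are arbitrary. We prove that the minimax $L^2$ error for $Q^*$ under the expert distribution is, up to logarithms,
\[
n^{-\frac{\beta}{2\beta+d}}+\min\Big\{n^{-\frac{\alpha}{d}},\,(nm)^{-\frac{\alpha}{2\alpha+2d}}\Big\}+\zeta .
\]
The middle term is the price of dropping completeness. If $\alpha\ge\beta d/(2\beta+d)$, then $n$ demonstrations remove it, and the ratio never has to be estimated. Below this threshold, about $n^{d(2\beta-\alpha)/(\alpha(2\beta+d))}$ demonstrations are necessary and sufficient. In the same model, the minimax regret of policy learning has order $m^{-\alpha/(\alpha+d)}+\zeta$ for every $n$.

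\medskip\noindent\textbf{Keywords:} Offline Reinforcement Learning, Expert Demonstrations, Density Ratio, Bellman Completeness, Minimax Rate.
\end{abstract}

\section{Introduction}
Offline reinforcement learning (RL) estimates the optimal action-value function $Q^*$ from logged transitions. Its nonparametric theory aims at the regression rate $n^{-\beta/(2\beta+d)}$ for a $\beta$-smooth $Q^*$. Most guarantees of this kind assume Bellman completeness, which asks that the Bellman image of every candidate function be smooth \cite{chen2019,fan2020}. This is a condition on the unknown dynamics, and it does not follow from smoothness of $Q^*$. It also cannot simply be deleted, since realizability and coverage alone do not permit sample-efficient learning \cite{foster2022,jia2024}.

Kang, Yang, Yuan and Zhong \cite{kang2026} suggested that expert demonstrations can take its place. They estimate the density ratio $w$ between expert and behavior data, and then minimize the absolute value of the $w$-weighted mean Bellman residual. For H\"older $w$ and $Q^*$, with $w$ bounded away from zero, they bound the excess value of this criterion. Two issues remain. First, the criterion is one scalar equation. A suitable constant function makes its empirical version zero, so the bound does not control the distance to $Q^*$. Second, a positive lower bound on $w$ forces the expert to do everything the behavior policy does. With an optimal expert, the behavior policy must then be optimal too. It is therefore open whether demonstrations allow $Q^*$ to be recovered without completeness, and how many are needed.

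We answer both questions, allowing the ratio to vanish. The contributions are as follows.
\begin{itemize}
\item We find the minimax $L^2$ rate for $Q^*$ as a function of $(n,m,\zeta)$, for all $\alpha,\beta>0$ and $m\ge n$ (Theorem \ref{thm:main}). It contains a term that is absent under completeness (Proposition \ref{prop:complete}). The number of demonstrations needed to remove this term jumps by a polynomial factor at $\alpha=\beta d/(2\beta+d)$.
\item We give two weighted Bellman residual estimators that together attain the rate. The first pairs transitions with nearby transitions, and the second pairs them with nearby demonstrations. Smoothness of the ratio justifies these pairings even when the dynamics are discontinuous everywhere. No action gap or regularization is used.
\item We find the minimax regret of policy learning in the same model (Theorem \ref{thm:policy}). It depends on the demonstrations only. Thus $Q^*$ can be estimated accurately in regimes where no comparably good policy can be learned.
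\end{itemize}

\subsection{Related Work}
Several approaches avoid completeness by assuming more about coverage or weights. The tournament of \cite{xie2021} needs every one-step transition law to be covered, and MABO \cite{xie2020} models the ratios of all candidate policies. With a single realizable ratio or multiplier, guarantees are known under an action gap, curvature or regularization \cite{chen2022,zhan2022,uehara2023,liu2026}. The diffusion-based estimator of \cite{chen2026} assumes H\"older transition densities and full support.

The closest upper bounds are due to van der Laan and Kallus. They use the contraction of policy evaluation in the occupancy norm \cite{tsitsiklis1997} to analyze occupancy-weighted regression for a known policy, with an error term for the estimated ratio \cite{vdl2025a,vdl2026}. Their extension to control \cite{vdl2025b} assumes a sup-norm interpolation inequality and ratio estimates for the intermediate policies, and adds a margin condition for the unregularized problem. Our Lemma \ref{lem:stab} starts from the same contraction. It handles the maximum over actions by a demonstration penalty of the kind used in \cite{hester2018,kumar2020}. To our knowledge, no earlier work gives matching bounds in $n$ and $m$ for this problem.

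Our first criterion is a multiscale relative of the kernel Bellman loss \cite{feng2019}. Using more cells than observations is a classical device in nonparametric testing and functional estimation \cite{ingster1987,robins2008}. Our lower bounds adapt the hidden-subset constructions of \cite{foster2022}, and must in addition keep the ratio smooth and withstand the demonstrations. For policies, \cite{liu2026} shows that estimating values need not suffice for acting well, and \cite{viano2026} separates offline from interactive imitation under value realizability. Our policy upper bound combines the density estimator of \cite{yang1999} with the Hellinger analysis of behavior cloning in \cite{foster2024}.

\subsection{Outlines}
Section \ref{sec:prelim} fixes the setting and Section \ref{sec:method} defines the estimators. Section \ref{sec:theory} states the results and sketches the argument. Section \ref{sec:concl} concludes. Complete proofs are in Appendix \ref{app:proofs}, and standard tools are in Appendix \ref{app:aux}.

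\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
The state space is $\cX=[0,1]^d$, the action set $\cA$ is finite with $|\cA|\ge2$, and $\cZ=\cX\times\cA$. We write $dz$ for the product of Lebesgue and counting measure. The norm and inner product of $L^2(dz)$ are $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$; a subscript indicates another measure. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d,|\cA|,\alpha,\beta,\gamma$ and the parameters $M,j_*$ of Section \ref{sec:theory}. Put
\[
\Lambda=\log n,\qquad r_n=n^{-\frac{\beta}{2\beta+d}},\qquad
\Upsilon_{n,m}=\min\Big\{n^{-\frac{\alpha}{d}},\,(nm)^{-\frac{\alpha}{2\alpha+2d}}\Big\}.
\]

\subsection{Markov Decision Process}
Consider a Markov decision process (MDP) with measurable transition kernel $P$, rewards in $[0,1]$, discount factor $\gamma\in(0,1)$ and initial law $\rho$. For bounded $f:\cZ\to\mathbb R$, let $V_f(x)=\max_af(x,a)$ and
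\[
\cT^*f(z)=\bE[R+\gamma V_f(X')\mid Z=z].
\]
The function $Q^*$ is the fixed point of $\cT^*$, and $V^*=V_{Q^*}$. The Bellman residual and the action gap of $f$ are
\[
e_f=f-\cT^*f,\qquad G_f(x,a)=V_f(x)-f(x,a).
\]
Both are $2$-Lipschitz in $f$ for the sup norm.

A policy $\pi$ has occupancy measure $P^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(X_t,A_t)$, where $X_0\sim\rho$. Its regret is
\begin{equation}\label{eq:regret}
\Reg(\pi)=\bE_\rho[V^*-V^\pi]=(1-\gamma)^{-1}\bE_{P^\pi}G_{Q^*}.
\end{equation}
Let $\nu=P^{\pi^e}$ be the occupancy measure of the expert. Its state marginal satisfies
\begin{equation}\label{eq:flow}
\nu_\cX=(1-\gamma)\rho+\gamma\,\nu P .
\end{equation}

We observe two independent i.i.d.\ samples. The transitions are $\bD=\{(Z_i,R_i,X_i')\}_{i=1}^n$, where $Z_i$ has a law $\mu$ with density $p$. The demonstrations are $\bS=\{Z_i^e\}_{i=1}^m$, drawn from $\nu$ without rewards or next states. Their empirical mean is denoted by $\bP_m$. None of $P,\rho,\mu,\pi^e$ is known.

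\subsection{Function Classes}
\begin{definition}[H\"older class]
Let $\varsigma>0$ and $k=\lceil\varsigma\rceil-1$. A function on a cube belongs to $\cH^\varsigma(M)$ if its partial derivatives of order at most $k$ are bounded by $M$, and those of order $k$ are $(\varsigma-k)$-H\"older with constant $M$. For a function on $\cZ$, this is required for each action.
\end{definition}

Let $\cF=\cH^\beta(M)$ on $\cZ$. For $\eta\in(0,1]$, fix a smallest sup-norm $\eta$-net $\cN(\eta)\subset\cF$, and let $f^{[\eta]}$ be a nearest net point to $f$. By Lemma \ref{lem:holder},
\begin{equation}\label{eq:t}
t(\eta):=2\log|\cN(\eta)|+2\log n\lesssim\Lambda\eta^{-d/\beta}.
\end{equation}

\begin{definition}[Cells and projections]
Let $h_j=2^{-j}$ and $K_j=2^{jd}$. A cell of level $j$ is the product of a dyadic cube of side $h_j$ and one action. The space $\cV_j$ consists of the functions that are polynomials of degree at most $\lceil\alpha\rceil+\lceil\beta\rceil$ on each such cell. The orthogonal projection of $L^2(dz)$ onto $\cV_j$ is $\Pi_j$.
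\end{definition}
By scaling, the kernel of $\Pi_j$ satisfies
\begin{equation}\label{eq:kernel}
|\Pi_j(z,z')|\lesssim K_j\,\one\{z,z'\text{ lie in the same cell of level }j\}.
\end{equation}

\section{Methodology}\label{sec:method}
The moment that controls $\norm{f-Q^*}_\nu$ is $\ip{f-Q^*}{e_f}_\nu$, provided that $f$ regards the expert's actions as nearly greedy. We enforce the proviso by the penalty $\bP_mG_f^2$. The two estimators differ in how they bound the moment, which involves both the unknown ratio and $Q^*$.

Split $\bD$ into halves $\bD_1,\bD_2$ of size $n_1=\lfloor n/2\rfloor$, and write $\delta_i(f)=f(Z_i)-R_i-\gamma V_f(X_i')$. We take $n$ larger than a constant; for smaller $n$ the zero function meets the bounds below.

\medskip\noindent\textbf{Pairing Transitions with Transitions.}
Let $j_0$ be the smallest level with $K_{j_0}\ge n^{d/(2\beta+d)}$, and let $J$ be the largest level with $K_J\le n^2$. For $j_0\le j\le J$, set
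\[
\eta_j=(K_j/n^2)^{\frac{\beta}{4\beta+d}},\qquad
\lambda_{j_0}=1,\qquad \lambda_j=h_j^\alpha\quad(j>j_0).
\]
For $g\in\cF$, define
\[
\widehat e^{\,(k)}_{j,g}=\frac1{n_1}\sum_{i\in\bD_k}\delta_i(g)\,\Pi_j(Z_i,\cdot),\qquad
U_j(g)=\ip{\widehat e^{\,(1)}_{j,g}}{\widehat e^{\,(2)}_{j,g}}+C_0\sqrt{\frac{t(\eta_j)}n}\,\norm{\widehat e^{\,(1)}_{j,g}},
\]
where $C_0$ is a large constant. The first estimator is
\begin{equation}\label{eq:est1}
\widehat Q_1\in\arg\min_{f\in\cN(\eta_{j_0})}\widehat\cL_1(f),\qquad
\widehat\cL_1(f)=\bP_mG_f^2+\sum_{j=j_0}^J\lambda_j\big[U_j(f^{[\eta_j]})\big]_+ .
\end{equation}
Finer cells contain fewer pairs, so they are used to test a coarser approximation of $f$. The ratio is not estimated.

\medskip\noindent\textbf{Pairing Transitions with Demonstrations.}
Let $r=\max\{r_n,(nm)^{-\alpha/(2\alpha+2d)}\}$, $\kappa=(1-\sqrt\gamma)/4$ and $\theta=\kappa/(1000M)$. The index $l$ runs over the $O(\Lambda)$ integers $l\ge0$ with $\varepsilon_l:=2^lr<2M$. Put
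\[
\chi_l(y)=\operatorname{sign}(y)\min\{(|y|-\varepsilon_l)_+,\varepsilon_l\}.
\]
Then $\sum_l\chi_l(y)=\operatorname{sign}(y)(|y|-r)_+$ for $|y|\le2M$. Let $j(l)$ be the smallest $j\ge j_*$ with $h_j^\alpha\le r^2/\varepsilon_l$. We estimate the expert density at this level by
\[
\widehat u_l=\frac1m\sum_{i=1}^m\Pi_{j(l)}(Z_i^e,\cdot).
\]
These estimates are deliberately undersmoothed and need not be consistent. Let $\widehat p$ be the maximum of $1/M$ and the histogram of the $Z_i$ in $\bD_1$, at a sufficiently large constant level. Define
\[
\widehat\cE(f,g)=\sum_l\frac1{n_1}\sum_{i\in\bD_2}\frac{\widehat u_l(Z_i)}{\widehat p(Z_i)}\,
\chi_l\big(f^{[\theta\varepsilon_l]}(Z_i)-g^{[\theta\varepsilon_l]}(Z_i)\big)\,\delta_i(f^{[\theta\varepsilon_l]}).
\]
The second estimator $\widehat Q_2$ minimizes, over $f\in\cN(\theta r)$,
\begin{equation}\label{eq:est2}
\widehat\cL_2(f)=\bP_mG_f^2+\max_{g\in\cN(\theta r)}\big\{\widehat\cE(f,g)-\kappa\,\bP_m(f-g)^2\big\}.
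\end{equation}
We use $\widehat Q_2$ if $\alpha\le\beta$ and $m>n^{1+2\alpha/d}$, and $\widehat Q_1$ otherwise.

\section{Theoretical Analysis}\label{sec:theory}
Fix $\alpha,\beta>0$, an integer $j_*\ge3$ and a radius $M\ge1$.

\begin{assumption}\label{as:design}
On each cell of level $j_*$, either $p=0$, or $p\in\cH^\alpha(M)$ and $p\ge1/M$. The union $\cZ_+$ of the cells of the second kind is unknown.
\end{assumption}
\begin{assumption}\label{as:ratio}
The measure $\nu$ has density $u=wp$ for some $w\in\cH^\alpha(M)$.
\end{assumption}
\begin{assumption}\label{as:Q}
$Q^*\in\cH^\beta(M)$, and the expert satisfies $\norm{G_{Q^*}}_\nu\le\zeta$.
\end{assumption}

Let $\cM(\zeta)$ be the set of all MDPs, experts and sampling laws satisfying these assumptions. The condition on the expert is weaker than the condition $\norm{1-dP^{\pi^*}/d\nu}_\mu\le\zeta_0$ of \cite{kang2026}. Indeed, $P^{\pi^*}$ gives no mass to $\{G_{Q^*}>0\}$, so that condition implies $\nu(G_{Q^*}>0)\le M\zeta_0^2$.

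For the lower bounds we take $M\ge M_0(d,|\cA|,\alpha,\beta,\gamma)$, a sufficiently large constant.

\begin{theorem}\label{thm:main}
For all $m\ge n\ge2$ and $\zeta\in[0,1]$,
\[
c\,(r_n+\Upsilon_{n,m}+\zeta)\le\inf_{\widehat Q}\sup_{\cM(\zeta)}\bE\norm{\widehat Q-Q^*}_\nu\le C(\log n)^2(r_n+\Upsilon_{n,m}+\zeta).
\]
The estimator of Section \ref{sec:method} attains the upper bound. The lower bound holds even if $\mu$ and $\rho$ are known, $\mu$ is the occupancy measure of a behavior policy, and $R$ and $X'$ are independent given $Z$.
\end{theorem}

The next result identifies $\Upsilon_{n,m}$ as the price of dropping completeness. It also shows that a lower bound on the ratio hides this price.

\begin{proposition}\label{prop:complete}
Restrict $\cM(\zeta)$ by either of the following conditions:
\begin{itemize}
\item[(a)] $\cT^*f\in\cH^\beta(3M)$ for every $f\in\cF$;
\item[(b)] $w\ge\Phi$ on $\cZ_+$, for a fixed $\Phi\in(0,1]$.
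\end{itemize}
Then the two bounds of Theorem \ref{thm:main} hold with $\Upsilon_{n,m}$ deleted. In case (b) the constant $C$ may depend on $\Phi$.
\end{proposition}

\begin{remark}
Let $\zeta\lesssim r_n$ and $\alpha_c=\beta d/(2\beta+d)$, and ignore logarithms. If $\alpha\ge\alpha_c$, then $m=n$ gives the regression rate. This includes the range $\alpha_c\le\alpha<\beta$, where the ratio estimation error $m^{-\alpha/(2\alpha+d)}$ of \cite{kang2026} exceeds $r_n$.

If $\alpha<\alpha_c$, the risk stays at $n^{-\alpha/d}$ for $n\le m\le n^{1+2\alpha/d}$. It then decreases as a power of $nm$, and reaches $r_n$ exactly when
\[
m\gtrsim n^{\frac{d(2\beta-\alpha)}{\alpha(2\beta+d)}} .
\]
As $\alpha\uparrow\alpha_c$, this exponent tends to $1+2\beta/(2\beta+d)$, so the required number of demonstrations jumps at $\alpha_c$. For $(d,\beta,\alpha)=(8,4,1)$, the risk is $n^{-1/8}$ at $m=n$, and the regression rate $n^{-1/4}$ takes $n^{7/2}$ demonstrations.
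\end{remark}

For policy learning the two samples play different roles.

\begin{theorem}\label{thm:policy}
For all $n\ge0$, $m\ge1$ and $\zeta\in[0,1]$,
\[
\inf_{\widehat\pi}\sup_{\cM(\zeta)}\bE\,\Reg(\widehat\pi)\asymp m^{-\frac{\alpha}{\alpha+d}}+\zeta .
\]
\end{theorem}

\begin{remark}
At $m=n$, $\zeta=0$ and $\alpha\le\alpha_c$, this regret is polynomially larger than the error $n^{-\alpha/d}$ in $Q^*$. The lower bound of Theorem \ref{thm:policy} uses a sampling law $\mu$ that is not an occupancy measure. We do not claim it when $\mu$ is required to be one.
\end{remark}

\begin{remark}
In \cite{kang2026} the actions are continuous. Our upper bound for $Q^*$ uses finiteness of $\cA$ only to form cells, so its proof also applies to $\cZ=[0,1]^d$, with $d$ the total dimension. The matching lower bound is proved for finite $\cA$. Assumption \ref{as:design} has no counterpart in \cite{kang2026}. The analysis of $\widehat Q_1$ uses only the two-sided bounds on $p$, and not its smoothness.
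\end{remark}

\noindent\textbf{Proof Sketch of Theorem \ref{thm:main}.}
The first step reduces the control problem to one moment.

\begin{lemma}\label{lem:stab}
For bounded $f$, let $\Delta=f-Q^*$ and $\Gamma=\norm{G_f}_\nu+\zeta$. Then
\[
\norm{e_f}_\nu\le2\norm\Delta_\nu+\Gamma,\qquad
\ip{\Delta}{e_f}_\nu\ge4\kappa\norm\Delta_\nu^2-\Gamma\norm\Delta_\nu .
\]
\end{lemma}

Where $w$ is small, $\Delta$ and $e_f$ can be large. A crude bound on the error made in approximating $w$ therefore gives only a slow rate. The next lemma lets us charge that error to $\norm\Delta_\nu$. For a cell $I\subset\cZ_+$, put $\omega_I=\sup_Iw$.

\begin{lemma}\label{lem:local}
There is a constant $C_1$ with the following property. Call a cell $I\subset\cZ_+$ of level $j\ge j_*$ heavy if $\omega_I\ge C_1h_j^\alpha$. Then, for every $\Delta\in\cH^\beta(2M)$,
\[
\sum_{I\text{ heavy of level }j}h_j^d\,\omega_I\sup_I\Delta^2\lesssim\norm\Delta_\nu^2+h_j^{2\beta}.
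\]
\end{lemma}

\noindent\textbf{Bound for $\widehat Q_1$:}
Expanding $w$ over the heavy cells of successive levels gives a deterministic inequality. Its Bellman terms no longer involve the ratio.

\begin{lemma}\label{lem:multi}
For every $f\in\cF$,
\[
\norm{f-Q^*}_\nu^2\lesssim\Lambda\sum_{j=j_0}^J\lambda_j\norm{\Pi_j(pe_f)}^2+\norm{G_f}_\nu^2+\zeta^2+r_n^2+n^{-2\alpha/d}.
\]
\end{lemma}

These terms can be estimated with up to $n^2$ cells.

\begin{lemma}\label{lem:collide}
With probability at least $1-C/n$, for all $j_0\le j\le J$ and $g\in\cN(\eta_j)$,
\[
\norm{\Pi_j(pe_g)}^2\le2U_j(g)+C\Lambda^2\eta_j^2 .
\]
If $g\in\cF$ is nonrandom and $\norm{g-Q^*}_\infty\le2\eta_j$, then $\bE[U_j(g)]_+\lesssim\Lambda\eta_j^2$.
\end{lemma}

The cost $h_j^\alpha\eta_j^2$ of a level is geometric in $j$. Its two endpoints are bounded by constant multiples of $r_n^2$ and $n^{-2\alpha/d}$.

\medskip\noindent\textbf{Bound for $\widehat Q_2$:}
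A large discrepancy between two candidates needs fine cells but only a coarse net. A small discrepancy needs the reverse. The functions $\chi_l$ separate these cases.

\begin{lemma}\label{lem:cross}
Let $\alpha\le\beta$ and $m\ge n$. With probability at least $1-C/n$, for all $f,g\in\cN(\theta r)$,
\[
\big|\widehat\cE(f,g)-\ip{f-g}{e_f}_\nu\big|\le50\theta\big(\norm{f-g}_\nu^2+\norm{e_f}_\nu^2\big)+C\Lambda^4r^2 .
\]
\end{lemma}

\noindent\textbf{Lower Bound:}
We place expert mass of order $h^\alpha$ on about $h^{-d}$ small cubes, each with its own hidden expert action. Two values of $Q^*$ on these cubes give the same law to any single transition. To tell them apart, some cube must contain two transitions, or a transition and a demonstration. Neither is likely when $h^{-d}\gg n^2+nmh^\alpha$.

\section{Conclusion}\label{sec:concl}
Demonstrations can replace Bellman completeness in $Q^*$ estimation. When $\alpha\ge\beta d/(2\beta+d)$, one demonstration per transition suffices. For a rougher ratio, a polynomially larger number is necessary, and Theorem \ref{thm:main} gives its exponent. Our estimators search over nets and are not computationally efficient, and we have not optimized the dependence on $\gamma$. The exact rate for $m<n$, the effect of irregular sampling densities, and the policy rate when $\mu$ is an occupancy measure remain open.

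\appendix
\section{Proofs of Lemmas and Theorems}\label{app:proofs}
Throughout, $p,u,w$ and, for $f\in\cF$, the quantities $e_f,G_f,\delta_i(f)$ are bounded by constants.

\subsection{Proof of Lemma \ref{lem:stab}}
\begin{proof}
We have $e_f=\Delta-\gamma P(V_f-V^*)$. For every pair $(x,a)$,
\[
V_f(x)-V^*(x)=\Delta(x,a)+G_f(x,a)-G_{Q^*}(x,a).
\]
Jensen's inequality and \eqref{eq:flow} give
\[
\norm{\gamma P(V_f-V^*)}_\nu\le\sqrt\gamma\,\norm{V_f-V^*}_{\nu_\cX}\le\sqrt\gamma\,(\norm\Delta_\nu+\Gamma).
\]
The claims follow from the triangle and Cauchy--Schwarz inequalities, since $4\kappa=1-\sqrt\gamma$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:local}}
\begin{proof}
Write $h=h_j$. On a cell $I\subset\cZ_+$, let $W$ and $D$ be Taylor polynomials with $|w-W|\le Ch^\alpha$ and $|\Delta-D|\le Ch^\beta$. Pairs of polynomials of bounded degree and unit sup norm on $[0,1]^d$ form a compact set. The map $(W,D)\mapsto\int|W|D^2$ is continuous and positive on it. After scaling,
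\[
\int_I|W|D^2\,dz\ge c\,h^d\sup_I|W|\,\sup_ID^2 .
\]
Since $w\ge0$ on $I$, we have $w\ge|W|-Ch^\alpha$ there. Hence
\[
\int_IwD^2\,dz\ge h^d\sup_ID^2\,\big(c(\omega_I-Ch^\alpha)-Ch^\alpha\big)\ge\frac c2\,h^d\omega_I\sup_ID^2
\]
for heavy $I$, once $C_1$ is large. Using $p\ge1/M$ and $\omega_I\le M$, we obtain
\[
h^d\omega_I\sup_I\Delta^2\lesssim\int_I\Delta^2\,d\nu+h^{d+2\beta}.
\]
Summing over the at most $|\cA|h^{-d}$ heavy cells proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:multi}}
\begin{proof}
Let $\Delta,\Gamma$ be as in Lemma \ref{lem:stab}. Let $D$ be the piecewise Taylor polynomial of $\Delta$ at level $j_0$, so that $\norm{\Delta-D}_\infty\lesssim r_n$. For $j_0\le j\le J$, let $W_j$ equal a Taylor polynomial of $w$ on each heavy cell of level $j$, and zero elsewhere. Then $|w-W_j|\lesssim h_j^\alpha$ on all of $\cZ_+$.

Put $F_{j_0}=W_{j_0}D$ and $F_j=(W_j-W_{j-1})D$ for $j>j_0$. Each $F_j$ lies in $\cV_j$. We claim that
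\begin{equation}\label{eq:Fj}
\norm{F_j}^2\lesssim\lambda_j\big(\norm\Delta_\nu^2+r_n^2\big).
\end{equation}
For $j=j_0$, we have $W_{j_0}^2\lesssim\omega_I$ on each heavy cell $I$, and Lemma \ref{lem:local} gives the claim. For $j>j_0$, the difference $W_j-W_{j-1}$ is $O(h_j^\alpha)$ and is supported on the heavy cells of levels $j$ and $j-1$. On each of these, $h_j^\alpha\lesssim\omega_I$. Therefore
\[
\norm{F_j}^2\lesssim h_j^\alpha\sum_{i\in\{j-1,j\}}\ \sum_{I\text{ heavy of level }i}h_i^d\,\omega_I\Big(\sup_I\Delta^2+r_n^2\Big),
\]
and Lemma \ref{lem:local} again gives \eqref{eq:Fj}.

Since $\sum_jF_j=W_JD$,
\begin{equation}\label{eq:expand}
\ip\Delta{e_f}_\nu=\ip{\Delta-D}{e_f}_\nu+\sum_{j=j_0}^J\ip{F_j}{\Pi_j(pe_f)}+\int(w-W_J)De_f\,p\,dz .
\end{equation}
Let $\Xi=\sum_j\lambda_j^{1/2}\norm{\Pi_j(pe_f)}$. Lemma \ref{lem:stab} and \eqref{eq:Fj} yield
\[
\norm\Delta_\nu^2\lesssim\Gamma\norm\Delta_\nu+r_n(\norm\Delta_\nu+\Gamma)+(\norm\Delta_\nu+r_n)\,\Xi+h_J^\alpha .
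\]
Thus $\norm\Delta_\nu^2\lesssim\Gamma^2+r_n^2+\Xi^2+h_J^\alpha$. Finally, $h_J^\alpha\lesssim n^{-2\alpha/d}$, and Cauchy--Schwarz over the $O(\Lambda)$ levels bounds $\Xi^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:collide}}
\begin{proof}
Fix $j$ and $g$, and drop the index $j$. Write $\bar e=\Pi(pe_g)$, $\widehat e_k=\widehat e^{\,(k)}_{j,g}$ and $t=t(\eta)$. By construction, $r_n\le\eta\le1$ and $K/n^2=\eta^{4+d/\beta}$. With \eqref{eq:t}, this gives
\begin{equation}\label{eq:budget}
t/n\lesssim\Lambda\eta^2,\qquad Kt/n^2\lesssim\Lambda\eta^4 .
\end{equation}
For fixed $F\in\cV_j$, the inner product $\ip{F}{\widehat e_k}$ is the average of $\delta_i(g)F(Z_i)$ over $\bD_k$. Each summand has mean $\ip F{\bar e}$ and second moment $O(\norm F^2)$.

First take $F=\bar e$ and $k=1$. By \eqref{eq:kernel}, $\norm{\bar e}_\infty\lesssim1$. Lemma \ref{lem:bern} shows that, with probability at least $1-2e^{-t}$,
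\[
\ip{\widehat e_1}{\bar e}\ge\tfrac12\norm{\bar e}^2-Ct/n .
\]
Next, \eqref{eq:kernel} and the cell count bound in Lemma \ref{lem:bern} give $\norm{\widehat e_1}_\infty\lesssim1+K\Lambda/n$. This holds for all $g$ at once, with probability at least $1-n^{-2}$. On that event, condition on $\bD_1$ and take $F=\widehat e_1$ and $k=2$. With probability at least $1-2e^{-t}$,
\[
\ip{\widehat e_1}{\bar e}\le\ip{\widehat e_1}{\widehat e_2}+C_0\sqrt{t/n}\,\norm{\widehat e_1}+C(1+K\Lambda/n)\,t/n .
\]
This fixes $C_0$. By \eqref{eq:budget}, the remainders in both displays are $O(\Lambda^2\eta^2)$. A union bound over $g$ and $j$ proves the first claim.

For the second claim, $\norm{\bar e}\lesssim\eta$. By \eqref{eq:kernel}, $\bE\norm{\widehat e_1}^2\le\norm{\bar e}^2+CK/n$. The second moment bound above, applied to $\bD_2$ and then to $\bD_1$, gives
\[
\bE|\ip{\widehat e_1}{\widehat e_2}|\le\norm{\bar e}^2+Cn^{-1/2}\big(\norm{\bar e}+\bE\norm{\widehat e_1}\big).
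\]
Hence $\bE[U_j(g)]_+\lesssim\eta^2+\sqrt{t/n}\,(\eta+\sqrt{K/n})\lesssim\Lambda\eta^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cross}}
\begin{proof}
Choose the level of $\widehat p$, at least $j_*$, so that $p$ oscillates by at most $\theta/(2M)$ on each cell. By Chebyshev's inequality, $|p/\widehat p-1|\le\theta$ on $\cZ_+$ with probability at least $1-C/n$. Condition on such a $\bD_1$. Write
\[
\Delta=f-g,\quad f_l=f^{[\theta\varepsilon_l]},\quad g_l=g^{[\theta\varepsilon_l]},\quad
\varphi_l=\chi_l(f_l-g_l),\quad\psi_l=\varphi_l\,e_{f_l}\,p/\widehat p .
\]

\emph{Approximation error.} Both $\varphi_l$ and $\chi_l(\Delta)$ vanish unless $\varepsilon_l\le2|\Delta|$. Moreover, $|\varphi_l|\le\varepsilon_l$ and $|\varphi_l-\chi_l(\Delta)|\le2\theta\varepsilon_l$. Summing geometric series gives, pointwise,
\[
\sum_l|\varphi_l|\le4|\Delta|,\qquad\sum_l\varepsilon_l|\varphi_l|\le8\Delta^2,\qquad\Big|\sum_l\varphi_l-\Delta\Big|\le8\theta|\Delta|+r .
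\]
Since $|e_{f_l}-e_f|\le2\theta\varepsilon_l$, it follows that
\begin{equation}\label{eq:approx}
\Big|\sum_l\int\psi_l\,d\nu-\ip\Delta{e_f}_\nu\Big|\le32\theta\norm\Delta_\nu\big(\norm\Delta_\nu+\norm{e_f}_\nu\big)+r\norm{e_f}_\nu .
\end{equation}

\emph{Statistical error.} Fix $l$, let $h,K,\Pi$ refer to level $j(l)$, and put $t=t(\theta\varepsilon_l)$ and $B=1+K\Lambda/m$. We have $K\lesssim(\varepsilon_l/r^2)^{d/\alpha}$, which is at most polynomial in $n$. Therefore
\begin{equation}\label{eq:budget2}
\frac{Bt}n\lesssim\Lambda\frac{\varepsilon_l^{-d/\beta}}n+\Lambda^2\,\varepsilon_l^{d/\alpha-d/\beta}\,\frac{r^{-2d/\alpha}}{nm}\lesssim\Lambda^2r^2 ,
\end{equation}
where we used $r\le\varepsilon_l\le2M$, $\alpha\le\beta$ and the definition of $r$.

Let $\bar\varphi$ equal $\sup_I|\varphi_l|$ on each cell $I$ of this level. There $\bar\varphi\le\min\{\varepsilon_l,2\sup_I|\Delta|\}$. The cells that are not heavy have total $\nu$-mass $O(h^\alpha)$. Lemma \ref{lem:local} and the inequalities $h^\beta\le h^\alpha\le r^2/\varepsilon_l\le r$ give
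\begin{equation}\label{eq:envelope}
\norm{\bar\varphi}_\nu^2\lesssim\norm\Delta_\nu^2+h^{2\beta}+\varepsilon_l^2h^\alpha\lesssim\norm\Delta_\nu^2+r^2 .
\end{equation}
We now pass from $\int\psi_l\,d\nu$ to the $l$-th term of $\widehat\cE(f,g)$ in three steps.

First, $u=wp$ has bounded $\alpha$-H\"older norm on each cell. As $\Pi$ reproduces polynomials and is bounded in sup norm,
\[
|\ip{\Pi u-u}{\psi_l}|\lesssim h^\alpha\varepsilon_l\le r^2 .
\]

Second, $\ip{\widehat u_l}{\psi_l}=\bP_m(\Pi\psi_l)$ has mean $\ip{\Pi u}{\psi_l}$, and $|\Pi\psi_l|\lesssim\bar\varphi$. By Lemma \ref{lem:bern}, with probability at least $1-4e^{-t}$,
\[
|\ip{\widehat u_l-\Pi u}{\psi_l}|\lesssim\norm{\bar\varphi}_\nu\sqrt{t/m}+t/m,\qquad
\bP_m\bar\varphi^2\lesssim\norm{\bar\varphi}_\nu^2+t/m .
\]

Third, let $N_I$ be the number of demonstrations in $I$. With probability at least $1-n^{-2}$, we have $|\widehat u_l|\lesssim KN_I/m\lesssim B$ on every cell $I$. Then $\norm{\widehat u_l\varphi_l}^2\lesssim B\,\bP_m\bar\varphi^2$. Given $\bS$, the $l$-th term of $\widehat\cE(f,g)$ is an i.i.d.\ average with mean $\ip{\widehat u_l}{\psi_l}$. With probability at least $1-2e^{-t}$, it deviates from this mean by at most
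\[
C\sqrt{(Bt/n)\,\bP_m\bar\varphi^2}+CBt/n .
\]

These events depend on $(f,g)$ only through $(f_l,g_l)\in\cN(\theta\varepsilon_l)^2$. By a union bound they hold for all $f,g,l$ with probability at least $1-C/n$. Using $m\ge n$, \eqref{eq:budget2} and \eqref{eq:envelope}, the three errors at index $l$ total at most $C\Lambda r\norm\Delta_\nu+C\Lambda^2r^2$. Their sum over $l$ is at most $\theta\norm\Delta_\nu^2+C\Lambda^4r^2$. Adding \eqref{eq:approx} and applying Young's inequality proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: Upper Bound}\label{app:upper}
\begin{proof}
Events of probability $O(1/n)$ contribute $O(r_n^2)$ to the squared risk, so we may ignore them.

\emph{The estimator $\widehat Q_1$.} We have $\eta_{j_0}\asymp r_n$ and $\eta_J\le1$, and $h_j^\alpha\eta_j^2$ is a geometric sequence. Hence
\[
\lambda_j\eta_j^2\lesssim\bar r^2:=r_n^2+n^{-2\alpha/d}\qquad(j_0\le j\le J).
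\]
For every candidate $f$, we have $\norm{\Pi_j(pe_f)-\Pi_j(pe_{f^{[\eta_j]}})}\lesssim\eta_j$. Lemma \ref{lem:bern}, a union bound and $m\ge n$ give $\norm{G_f}_\nu^2\le2\bP_mG_f^2+C\Lambda r_n^2$ for all candidates. Lemmas \ref{lem:multi} and \ref{lem:collide} now yield
\[
\norm{\widehat Q_1-Q^*}_\nu^2\lesssim\Lambda\,\widehat\cL_1(\widehat Q_1)+\Lambda^4\bar r^2+\zeta^2 .
\]
Let $f^*=(Q^*)^{[\eta_{j_0}]}$. Then $\widehat\cL_1(\widehat Q_1)\le\widehat\cL_1(f^*)$. The second part of Lemma \ref{lem:collide} gives $\bE\widehat\cL_1(f^*)\lesssim\zeta^2+\Lambda^2\bar r^2$. Therefore
\begin{equation}\label{eq:rate1}
\bE\norm{\widehat Q_1-Q^*}_\nu^2\lesssim\Lambda^4\big(r_n^2+n^{-2\alpha/d}+\zeta^2\big).
\end{equation}

\emph{The estimator $\widehat Q_2$.} Let $\alpha\le\beta$, and work on the event of Lemma \ref{lem:cross}. By Lemma \ref{lem:bern} and a union bound, we may also assume that
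\[
\tfrac12\norm F_\nu^2-C\Lambda r^2\le\bP_mF^2\le2\norm F_\nu^2+C\Lambda r^2
\]
for all $F=f-g$ and $F=G_f$ with $f,g\in\cN(\theta r)$.

Let $f^*=(Q^*)^{[\theta r]}$, so that $\norm{e_{f^*}}_\infty\le2\theta r$. For every $g\in\cN(\theta r)$,
\[
\widehat\cE(f^*,g)-\kappa\bP_m(f^*-g)^2\le(51\theta-\kappa/2)\norm{f^*-g}_\nu^2+C\Lambda^4r^2\le C\Lambda^4r^2 .
\]
Thus $\widehat\cL_2(\widehat Q_2)\le\bP_mG_{f^*}^2+C\Lambda^4r^2$.

Next let $f=\widehat Q_2$, with $\Delta,\Gamma$ as in Lemma \ref{lem:stab}. Apply Lemmas \ref{lem:stab} and \ref{lem:cross} with $g=f^*$. The coefficient of $\norm\Delta_\nu^2$ in the resulting lower bound is at least $4\kappa-2\kappa-500\theta\ge3\kappa/2$. Absorbing the cross terms by Young's inequality gives
\[
\widehat\cE(f,f^*)-\kappa\bP_m(f-f^*)^2\ge\kappa\norm\Delta_\nu^2-C\big(\Gamma^2+\Lambda^4r^2\big).
\]
Both terms of \eqref{eq:est2} are nonnegative, because $g=f$ is allowed in the maximum. Hence $\norm\Delta_\nu^2\lesssim\widehat\cL_2(\widehat Q_2)+\zeta^2+\Lambda^4r^2$. Since $\bE\,\bP_mG_{f^*}^2\lesssim\zeta^2+r^2$,
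\begin{equation}\label{eq:rate2}
\bE\norm{\widehat Q_2-Q^*}_\nu^2\lesssim\Lambda^4r^2+\zeta^2 .
\end{equation}

If $\alpha>\beta$, then $n^{-\alpha/d}\le r_n$. If $m\le n^{1+2\alpha/d}$, then $\Upsilon_{n,m}=n^{-\alpha/d}$. In both cases \eqref{eq:rate1} is the required bound. In the remaining case \eqref{eq:rate2} is.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: Lower Bound}\label{app:lower}
\begin{proof}
For $i=0,1,2$, let $\cX_i=\{x:i/4\le x_1<i/4+1/8\}$, and let $\mathsf U_i$ be the uniform law on $\cX_i$. Fix smooth functions $\vartheta_i:\cX\to[0,1]$ with disjoint supports and $\vartheta_i=1$ on $\cX_i$.

Fix also a smooth probability density $b$ with compact support in $(0,1)^d$, symmetric about the plane $x_1=1/2$. For dyadic $h\le1/8$, divide $\cX_1$ into $K=h^{-d}/8$ cubes $I_k$ of side $h$ with lower corners $x^{(k)}$. Let $b_h=8b((\cdot-x^{(k)})/h)$ on $I_k$, and $b_h=0$ off $\cX_1$. This is a probability density. For each $\varsigma>0$, the $\varsigma$-H\"older norm of $h^\varsigma b_h$ is bounded uniformly in $h$, and it stays bounded if some bumps are deleted or change sign.

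Given any kernel $P$ and any $q:\cZ\to[-1/4,1/4]$, let the reward be Bernoulli with mean
\begin{equation}\label{eq:reward}
\tfrac12+q-\gamma PV_q ,
\end{equation}
independently of the next state. Then $Q^*=\frac1{2(1-\gamma)}+q$. We use two actions, called $0$ and $1$. Any other action has $q=-1/4$ and is never sampled or played by the expert. We bound the risk by each of the three terms in turn.

\medskip\noindent\emph{The term $r_n$.}
Let $\rho$ be uniform, let every transition lead to $\mathsf U_0$, and let both policies be uniform on $\{0,1\}$. Then $w\equiv1$. For $a\in\{0,1\}$, let $q(x,a)=\pm c\,h^\beta b_h(x)$, with one sign for each cube and $h\asymp n^{-1/(2\beta+d)}$. The expert is optimal and the mean reward is $1/2+q$. Changing one sign changes the law of the data by $O(c^2nh^{2\beta+d})=O(c^2)$ in Kullback--Leibler divergence. For small $c$, Assouad's lemma \cite[Theorem 2.12]{tsybakov2009} shows that any estimator misses a constant fraction of the signs in expectation. The risk is thus at least of order $h^\beta\asymp r_n$.

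\medskip\noindent\emph{The term $\zeta$.}
Here we specify the rewards directly. Let $\rho$ and all transitions be uniform on $\cX$, and let both policies play action $0$. The mean reward is $1/2$ for action $0$, $(1\pm\zeta)/2$ for action $1$, and $0$ for any other action. Both models belong to $\cM(\zeta)$ and give the same data law. Their values of $Q^*(\cdot,0)$ differ by $\gamma\zeta/(2-2\gamma)$.

\medskip\noindent\emph{The term $\Upsilon_{n,m}$: construction.}
Let $\tau=h^\alpha/2$ and $\rho=(1-\tau)\mathsf U_0+\tau b_h$. There are two hypotheses $s\in\{0,1\}$. Under each, draw independent fair bits $\sigma_k,\xi_k$ for $k\le K$. The bit $\xi_k$ selects one of the two halves of $I_k$ in the first coordinate. The transitions are as follows.
\begin{itemize}
\item On $\cX_0$, action $1$ leads to $\mathsf U_1$.
\item On $I_k$, action $a\in\{0,1\}$ leads to $\mathsf U_2$ with probability $y(x,a)$, and to $\mathsf U_0$ otherwise. We set $y(x,\sigma_k)=0$. For the other action, $y=1/2$ if $s=0$; if $s=1$, then $y$ is the indicator of the half selected by $\xi_k$.
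\item Every other pair leads to $\mathsf U_0$.
\end{itemize}
Let $v_0=3/16$ and $v_1=1/16$. For $a\in\{0,1\}$, define
\[
q(x,a)=\frac{\gamma^2v_s-1}4\,\vartheta_0(x)\one\{a=1\}+\frac{\gamma v_s}4\,\vartheta_1(x)+v_s\,\vartheta_2(x)\one\{a=1\}.
\]
Then $V_q$ equals $0$, $\gamma v_s/4$ and $v_s$ on $\cX_0$, $\cX_1$ and $\cX_2$, respectively. The expert plays $0$ on $\cX_0$, plays $\sigma_k$ on $I_k$, and is greedy elsewhere. It is optimal, and $Q^*$ is one of two fixed smooth functions. Hence Assumption \ref{as:Q} holds.

The behavior policy is uniform on $\{0,1\}$ in $\cX_0\cup\cX_1$ and plays $0$ elsewhere. Started from $\mathsf U_1$ or from $b_h$, it moves to $\mathsf U_2$ with probability exactly $1/4$, by the symmetry of $b$. Its occupancy measure $\mu$ therefore does not depend on $(s,\sigma,\xi)$, and
\[
\mu_\cX=c_0\mathsf U_0+c_1\mathsf U_1+c_2\mathsf U_2+(1-\gamma)\tau b_h,\qquad\min_ic_i\ge(1-\gamma)\gamma^2/16 .
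\]
This gives Assumption \ref{as:design}. The expert has state density $(1-\gamma)\tau b_h$ on $\cX_1$, and its remaining mass is uniform on $\cX_0$. We may therefore take
\[
w(x,a)=\frac{2-2(1-\gamma)\tau}{c_0}\,\vartheta_0(x)\one\{a=0\}
+\sum_k\one\{x\in I_k,\,a=\sigma_k\}\frac{2(1-\gamma)\tau b_h(x)}{8c_1+(1-\gamma)\tau b_h(x)} .
\]
Its $\alpha$-H\"older norm is bounded uniformly in $h$ and $\sigma$, so Assumption \ref{as:ratio} holds.

\medskip\noindent\emph{The term $\Upsilon_{n,m}$: indistinguishability.}
By \eqref{eq:reward}, the sampled pairs outside $\cX_1$ have mean reward $1/2$ for action $0$ and $1/4$ for action $1$. They carry no information on $(s,\sigma,\xi)$. On $\cX_1$ the mean reward is $1/2+\gamma v_s(1/4-y)$.

Fix $(x,a)$ with $x\in I_k$, and average over $(\sigma_k,\xi_k)$. Then $y(x,a)$ has mean $1/4$ under both hypotheses. Its variance is $1/16$ if $s=0$ and $3/16$ if $s=1$. Consequently $\bP(R=1)=1/2$, $\bP(X'\in\cX_2)=1/4$, and
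\[
\bP(R=1,\,X'\in\cX_2)=\frac18-\gamma v_s\operatorname{Var}(y)=\frac18-\frac{3\gamma}{256}.
\]
The law of $(R,X')$ is thus the same under both hypotheses.

Call a cube visited if it contains the state of some $Z_i$. Let $E$ be the event that no cube is visited twice and no visited cube contains a demonstration. Each cube has $\mu$-mass at most $1/K$ and $\nu$-mass at most $\tau/K$. Choose a dyadic
\[
h\asymp\min\{n^{-2/d},(nm)^{-1/(\alpha+d)}\}
\]
with a small enough constant. Then $\bP(E^c)\le(n^2+nm\tau)/K\le1/2$, and in particular $n\le K/2$.

Reveal to the estimator the bits $\sigma_k$ of all unvisited cubes. Condition on the $Z_i$ and on the demonstrated states, whose joint law does not depend on $(s,\sigma,\xi)$. On $E$, the bits of each visited cube affect exactly one transition. The demonstrated actions are functions of the demonstrated states and the revealed bits. So, on $E$, the augmented data have the same conditional law under both hypotheses. The two laws of the augmented data are therefore within $1/2$ in total variation.

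Let $O$ be the union of $I_k\times\{\sigma_k\}$ over the unvisited cubes. The restriction of $\nu$ to $O$ is determined by the augmented data, and it has mass at least $(1-\gamma)\tau/2$. On $O$, the two possible functions $Q^*$ differ by $\gamma/32$. For any estimate, the two losses restricted to $O$ thus add up to at least $c\sqrt\tau$. Integrating against the common part of the two laws gives a risk of at least $c'\sqrt\tau\asymp\Upsilon_{n,m}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:complete}}
\begin{proof}
The first two constructions in Appendix \ref{app:lower} have $w\equiv1$, and in them $\cT^*f$ is the mean reward plus a constant. They satisfy (a) and (b), which gives the lower bound.

For the upper bound, use \eqref{eq:est1} with the single level $j_0$. By the argument of Appendix \ref{app:upper}, it is enough to prove Lemma \ref{lem:multi} with this level only and without the term $n^{-2\alpha/d}$.

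Under (a), there is $F\in\cV_{j_0}$, vanishing off $\cZ_+$, with $|e_f-F|\lesssim r_n$ on $\cZ_+$. Then
\[
\norm{e_f}_\mu^2=\ip{\Pi_{j_0}(pe_f)}F+\ip{e_f}{e_f-F}_\mu\lesssim\big(\norm{\Pi_{j_0}(pe_f)}+r_n\big)\big(\norm{e_f}_\mu+r_n\big).
\]
Hence $\norm{e_f}_\nu\lesssim\norm{e_f}_\mu\lesssim\norm{\Pi_{j_0}(pe_f)}+r_n$, and Lemma \ref{lem:stab} gives the claim.

Under (b), use \eqref{eq:expand} with $J=j_0$. Its last term is at most $(Ch_{j_0}^\alpha/\Phi)\norm D_\nu\norm{e_f}_\nu$. The prefactor tends to zero with $n$. For large $n$, Lemma \ref{lem:stab} bounds this term by $\kappa\norm\Delta_\nu^2+C(\Gamma^2+r_n^2)$, and it is absorbed.
\end{proof}

\subsection{Proof of Theorem \ref{thm:policy}}
\begin{proof}
\emph{Upper bound.} The possible densities $u$ have bounded $\alpha$-H\"older norm on each cell of level $j_*$. Let $\eta=m^{-\alpha/(\alpha+d)}$, and take a sup-norm $\eta$-net $u_1,\dots,u_N$ of these densities with $\log N\lesssim\eta^{-d/\alpha}$. Put $\widetilde u_k=(u_k+\eta)/(1+|\cA|\eta)$. For some $k$ we have $u\le(1+|\cA|\eta)\widetilde u_k$, so $\KL(u\,\|\,\widetilde u_k)\le|\cA|\eta$.

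Place the uniform prior on the $\widetilde u_k$. Following \cite{yang1999}, let $\widehat u$ be the average of the posterior mean densities after $0,1,\dots,m-1$ demonstrations. Convexity and the chain rule give
\[
\bE\,\KL(u\,\|\,\widehat u)\le\frac1m\KL\Big(u^{\otimes m}\,\Big\|\,\frac1N\sum_k\widetilde u_k^{\otimes m}\Big)\le|\cA|\eta+\frac{\log N}m\lesssim\eta .
\]
Let $\widehat\pi(a\mid x)$ be proportional to $\widehat u(x,a)$. An occupancy measure is the law of the last pair of a trajectory stopped at an independent geometric time. Data processing and the chain rule therefore give
\[
\KL(\nu\,\|\,P^{\widehat\pi})\le\frac{\bE_{\nu_\cX}\KL\big(\pi^e(\cdot\mid X)\,\|\,\widehat\pi(\cdot\mid X)\big)}{1-\gamma}\le\frac{\KL(u\,\|\,\widehat u)}{1-\gamma}.
\]
Now $dP^{\widehat\pi}\le2\,d\nu+2(\sqrt{dP^{\widehat\pi}}-\sqrt{d\nu})^2$, and the squared Hellinger distance is at most the divergence. Since $0\le G_{Q^*}\le(1-\gamma)^{-1}$, \eqref{eq:regret} yields $\bE\,\Reg(\widehat\pi)\lesssim\zeta+\eta$.

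\medskip\noindent\emph{Lower bound.} In the two models used for the term $\zeta$ in Appendix \ref{app:lower}, the regrets of any policy add up to at least $\zeta/2$.

For the other term, keep $I_k,\tau,\rho$ and the fair bits $\sigma_k$ from that appendix. Choose $h\asymp m^{-1/(\alpha+d)}$ so that $m\tau/K\le1/2$. Let $\mu$ be uniform on $(\cX_0\cup\cX_1)\times\{0,1\}$. Draw a fair bit $s$ and a set $\cY$ of $N=8n^2+1$ independent points from $\mathsf U_0$.

On $I_k$, every action other than $\sigma_k$ leads to a uniform point of $\cY$. From $\cY$, every action leads to $\mathsf U_2$. All other pairs lead to $\mathsf U_0$. Define the rewards by \eqref{eq:reward}, with
\[
q(x,a)=-\tfrac14\vartheta_2(x)\one\{a\ne s\}\qquad(a\in\{0,1\}).
\]
Then $V_q\equiv0$. The expert plays $\sigma_k$ on $I_k$, plays $0$ on $\cX_0$, and is greedy elsewhere. It is optimal and almost surely never enters $\cY$. Its occupancy measure is the same as in Appendix \ref{app:lower}, and the model belongs to $\cM(0)$.

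Neither the data nor the dynamics depend on $s$. Averaged over $s$, any action in $\cX_2$ has gap at least $1/8$. Counting only time $2$ in \eqref{eq:regret}, we obtain
\[
\bE\,\Reg(\widehat\pi)\ge\frac{\gamma^2\tau}8\sum_k\int_{I_k}b_h(x)\,\bE\big[1-\widehat\pi(\sigma_k\mid x)\big]\,dx .
\]
Almost surely, no $Z_i$ has its state in $\cY$. If no point of $\cY$ is selected twice, then the observed points of $\cY$ are independent draws from $\mathsf U_0$. Hence, outside an event of probability $n^2/N\le1/8$, the sample $\bD$ can be coupled with one that is independent of $(\sigma,\bS)$. The cube $I_k$ contains no demonstration with probability at least $1/2$, and then $\sigma_k$ is a fair bit given the coupled data. Each expectation in the last display is therefore at least $1/4-1/8$. This gives $\bE\,\Reg(\widehat\pi)\gtrsim\tau\asymp m^{-\alpha/(\alpha+d)}$.
\end{proof}

\section{Auxiliary Results}\label{app:aux}
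\begin{lemma}[Taylor's theorem; Theorem 2.7.1 of \cite{vdv1996}]\label{lem:holder}
On a cube of side $h\le1$, a function in $\cH^\varsigma(M)$ is within $Ch^\varsigma$ of its Taylor polynomial of degree $\lceil\varsigma\rceil-1$. For $\eta\le1$, the class $\cH^\varsigma(M)$ on $[0,1]^d$ has a sup-norm $\eta$-net of log-cardinality at most $C\eta^{-d/\varsigma}$. Here $C$ depends only on $\varsigma,d,M$.
\end{lemma}

\begin{lemma}[Bernstein's inequality; Theorem 2.10 of \cite{boucheron2013}]\label{lem:bern}
Let $Y_1,\dots,Y_N$ be i.i.d.\ with $|Y_1|\le B$ and $\bE Y_1^2\le\sigma^2$. With probability at least $1-2e^{-t}$, their mean satisfies
\[
|\overline Y-\bE Y_1|\le2\sigma\sqrt{t/N}+2Bt/N .
\]
\end{lemma}
We use two consequences of Lemma \ref{lem:bern}. If $0\le Y_1\le B$, the right side is at most $\frac12\bE Y_1+4Bt/N$. Also, suppose that $N$ points are drawn from a bounded density and that $K_j$ is at most polynomial in $n$. A union bound then shows that, with probability at least $1-n^{-2}$, every cell of level $j$ contains $O(N/K_j+\log n)$ of them.

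\end{document}
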